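# Identification of Read-Once Functions in $r$ Rounds Takes $n^{\Theta(n^{1/(2r)})}$ Relevance Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relevance query asks whether a variable matters to a given projection of an unknown Boolean function, and a counting relevance query asks how many variables do. Chistikov showed that $O(n^2)$ queries of the first kind or $O(n\log^2 n)$ of the second, with one membership query, identify a read-once function of $n$ variables over $\{\wedge,\vee,\neg\}$. We determine how far these sequential algorithms can be parallelized. With $r$ rounds of queries, the optimal number of queries is $n^{\Theta(n^{1/(2r)})}$, where the constants do not depend on $r$. With one round it is $n^{(1/2+o(1))\sqrt n}$. The lower bounds hold for randomized algorithms, even if the oracle lists all relevant variables of the projection. In particular, polynomially many queries require $\Omega(\log n)$ rounds. Conversely, both original query bounds can be attained in $O(\log n)$ rounds, the second with randomization and unrestricted computation.

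**Keywords:** query learning, exact identification, read-once Boolean function, relevant variable, adaptivity, lower bound.

## 1 Introduction

We study how much adaptivity is needed to identify a read-once function from information about its relevant variables. The target $f$ is computed by a formula over $\{\wedge,\vee,\neg\}$ that contains each of $n$ known variables at most once. For a partial assignment $p$, write $f_p$ for the resulting projection and $R(f_p)$ for its set of relevant variables. The model of Chistikov [8] offers membership queries (MQ), which return values of $f$, and two further queries:

(RQ) given $p$ and $x$, decide whether $x\in R(f_p)$;

(CRQ) given $p$, return $|R(f_p)|$.

For lower bounds we allow a *list query*, which answers any of these three:

(LQ) given $p$, return $R(f_p)$, and also the value of $f_p$ if it is constant.

The algorithms of [8] use one MQ and either $O(n^2)$ RQs or $O(n\log^2n)$ CRQs. Both build a chain of $n$ projections, each chosen from the answers about its predecessor, so both take $\Omega(n)$ rounds. We ask how far the number of rounds can be reduced, and at what price.

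We prove the following.

1. A randomized algorithm with $r$ rounds of LQs and success probability at least $2/3$ needs $n^{\Omega(n^{1/(2r)})}$ queries. For $r=1$ it needs $n^{(1/2-o(1))\sqrt n}$ (Theorem 1). Polynomially many queries require $\Omega(\log n)$ rounds, even for monotone targets (Corollary 1).
2. A deterministic $r$-round algorithm needs only one MQ and $n^{O(n^{1/(2r)})}$ RQs or CRQs. For $r=1$, $n^{(1/2+o(1))\sqrt n}$ suffice (Theorem 2).
3. With one MQ and $O(\log n)$ rounds, $O(n^2)$ RQs suffice deterministically, and $O(n\log^2n)$ CRQs suffice with error probability at most $n^{-2}$ (Theorems 3 and 4).

Thus the best number of rounds for either query bound of [8] is $\Theta(\log n)$, with randomization allowed for the second, and no polynomial number of extra queries changes this. Our complexity measures are rounds and queries. Polynomial running time is claimed only in Theorem 3.

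The lower bounds in [8] are the counting bounds $\Omega(n\log n)$ for RQs and $\Omega(n)$ for CRQs. We know of no earlier bounds on rounds in this model. Subcube identity and parity queries [9,16] are also answered by one LQ each, so our lower bounds cover them.

The closest work on rounds is by Bshouty [6]. He showed that read-once formulae, although learnable with membership and equivalence queries [3], cannot be learned efficiently in parallel with those queries. That hardness does not carry over to relevance queries, as item 3 shows. For the related problem of learning a partition from queries that count classes, Chakrabarty and Liao [7] found the optimal sequential complexity, and Black, Mazumdar and Saha [4] obtained trade-offs between rounds and queries. Partitions, unlike our targets, can be learned with polynomially many queries in one round.

Our lower bound follows the familiar scheme of exposing one random layer per round [13,6]. The difficulty is that a list query can inspect the inside of a formula without making its output constant. We therefore design layers in which even making an inner subformula constant is unlikely. The matching algorithm shows that the size of these layers is essentially the least possible.

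## 2 Preliminaries

Let $X$ be the set of input variables, with $|X|=n\ge2$. Some of them may be irrelevant. We write $\log$ for the logarithm to base 2, and $|p|$ for the number of variables assigned by $p$. An *$r$-round algorithm* submits at most $r$ batches of queries, each depending only on the answers to earlier batches and on its random choices. Queries are counted in the worst case.

A nonconstant read-once function has a unique *tree* [11,12]. Its leaves are literals, its internal nodes have at least two children, and the labels $\wedge$ and $\vee$ alternate. The parent of $v$ is $\mathrm{anc}(v)$. The set $L(v)$ of variables in the subtree of $v$ is called a *node set*, and $l(v)=|L(v)|$ is the *size* of $v$.

A node is *constant* under $p$ if $p$ makes its function constant. A constant node is *strong* if its value decides its parent (0 under $\wedge$, or 1 under $\vee$), and *weak* otherwise. For this definition, an internal root is treated as having a parent with the opposite label. Put $D(p)=R(f)\setminus R(f_p)$.

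**Claim 1.** *Let $f$ be read-once with $|R(f)|\ge2$, and let $p$ be a partial assignment.*

(a) *An internal node is weak iff it has a strong child. It is strong iff all its children are weak.*

(b) *$D(p)$ is the union of the sets $L(v)$ over all constant nodes $v$.*

(c) *If $f_p$ is nonconstant, each of its node sets has the form $L(v)\cap R(f_p)$. If $v$ and $\mathrm{anc}(v)$ each have at least two children whose sets meet $R(f_p)$, then $L(v)\cap R(f_p)$ is a node set of $f_p$, and that node computes the projection of the function at $v$.*

(d) *Suppose $v$ is not the root and $p$ assigns only variables of $L(v)$. Then $D(p)=L(\mathrm{anc}(v))$ if $v$ is strong, and $D(p)\subseteq L(v)$ otherwise.*

*Proof.* Part (a) holds because labels alternate and different children have disjoint variables. The tree of a nonconstant $f_p$ is obtained by deleting the subtrees of constant nodes, suppressing nodes with one child, and merging adjacent nodes with equal labels. This gives (b) and (c). In (d), every proper ancestor of $v$ has an untouched child and so is not strong. By (a), the only proper ancestor that can be constant is $\mathrm{anc}(v)$, and it is constant iff $v$ is strong. ∎

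The *strong value* of a variable $x$ is the value that makes its leaf strong. By (d), it is the only value of $x$ that makes another variable irrelevant. By (a), the node sets and strong values determine the inputs on which the root is strong, so they determine $f$ up to negation. One MQ settles the remaining choice.

All our algorithms make this MQ in the first round, in which they also find $R(f)$ and the strong values. If $|R(f)|\le1$, that round identifies $f$, so we disregard this case.

For an integer $s\ge1$, call a node *light* if its size is at most $s$, and *heavy* otherwise. An algorithm is *at stage $s$* if it knows $R(f)$, the strong values, and the family of sets of light nodes. It has finished if $s\ge|R(f)|$.

If $s<|R(f)|$, call a light node with a heavy parent a *block*. The blocks partition $R(f)$. At stage $s$ the algorithm knows, by (a), assignments that make any given block strong or weak. Replacing each block by a new variable gives a read-once function $g$ whose internal nodes are the heavy nodes of $f$. An RQ to $g$ can be answered by one RQ to $f$.

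## 3 List queries: lower bound

We hide a function by feeding it with gadgets that are hard to make constant, and we add two sets of guard variables. An assignment with few zeros and few ones is unlikely to fix any gadget. An assignment with many zeros or many ones is likely to hit a guard, which makes the hidden function irrelevant.

For a monotone function, a *minterm* (respectively, *maxterm*) is a minimal set of variables whose assignment to 1 (respectively, 0) forces that value.

**Claim 2.** *For every $w\ge1$ there is a monotone read-once function $h_w$ with $w^2$ relevant variables whose minterms and maxterms all have size $w$ and number at most $16^w$ in total.*

*Proof.* Let $h_{1,1}$ be a variable. For other positive integers $a,b$, split each number exceeding 1 into two parts differing by at most 1, and keep the number 1 as a single part. With the resulting parts $a_i$ and $b_j$, put
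$$h_{a,b}=\bigvee_j\bigwedge_i h_{a_i,b_j},$$
using disjoint variables. By induction, $h_{a,b}$ has $ab$ variables, its minterms have size $a$, and its maxterms have size $b$.

Let $N_d$ be the largest number of terms of either kind when $a,b\le2^d$. Then $N_0=1$ and $N_d\le4N_{d-1}^2$, so $N_d\le4^{2^d-1}$. Take $h_w=h_{w,w}$ and $w\le2^d<2w$. ∎

A *layer* with parameters $(m,w,\gamma)$ is an ordering of a set $Y$ of $mw^2+2\gamma$ variables. The first $\gamma$ variables form the guard $A$, and the next $\gamma$ form the guard $B$. The others, in order, are the inputs of $m$ copies $H_1,\dots,H_m$ of $h_w$, called *gadgets*. The layer turns a read-once function $F$ of $m$ variables, all relevant, into
$$F^+=\Bigl(\bigwedge_{x\in A}x\Bigr)\wedge\Bigl(\bigvee_{x\in B}x\ \vee\ F(H_1,\dots,H_m)\Bigr).$$
This function is read-once, and all its variables are relevant. It is monotone if $F$ is. For a fixed layer, different functions $F$ give different functions $F^+$.

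A partial assignment $p$ to $Y$ induces a partial assignment $p'$ to the inputs of $F$, given by the values of the gadgets that $p$ makes constant. Say that $p$ *passes* the layer if it assigns no 0 in $A$, assigns no 1 in $B$, and makes some gadget constant. Otherwise $p$ is *stopped*.

**Claim 3.** *The answer to the list query $p$ for $F^+$ is determined by $p$, the layer, and the answer to $p'$ for $F$. If $p$ is stopped, it is determined by $p$ and the layer alone.*

*Proof.* A variable of $H_j$ is relevant to the projection of $F(H_1,\dots,H_m)$ iff it is relevant to $(H_j)_p$ and the $j$th input is relevant to $F_{p'}$. If this projection is constant, its value is that of $F_{p'}$. The first assertion follows.

A zero in $A$ gives $(F^+)_p=0$, and a one in $B$ leaves only the projection of the conjunction over $A$. If no gadget is constant, then $p'$ is empty, and the answer for $F$ is known to be the set of all its inputs. ∎

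The next estimate uses the symmetry argument behind Bollobás's set-pair inequality [5].

**Claim 4.** *Any fixed assignment $p$ passes a uniformly random layer with probability at most $m(16w/\gamma)^w$.*

*Proof.* Fix the $w$ positions of a maxterm of one gadget. Condition on the set of $\gamma+w$ variables occupying these positions and those of $A$. For the maxterm to be all zero while $A$ contains no zero, the maxterm must receive exactly those variables of the set that $p$ assigns 0. This has probability at most
$$\binom{\gamma+w}{w}^{-1}\le(w/\gamma)^w.$$
The same bound holds for a minterm and $B$. Passing requires one of at most $m\cdot16^w$ such events. ∎

Now let $F_0$ be chosen uniformly from two different read-once functions of $m_0$ variables, all relevant. For $i=1,\dots,r$, obtain $F_i$ from $F_{i-1}$ by an independent random layer with parameters $(m_{i-1},w_i,\gamma_i)$. Put
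$$m_i=m_{i-1}w_i^2+2\gamma_i,\qquad \varepsilon_i=m_{i-1}(16w_i/\gamma_i)^{w_i},\qquad \varepsilon=\max_i\varepsilon_i .$$
Assume $m_r\le n$, and let the target $f$ be $F_r$ on the first $m_r$ variables of $X$.

**Lemma 1.** *An $r$-round algorithm with at most $q$ list queries identifies this random target with probability at most $1/2+q\varepsilon$.*

*Proof.* It suffices to consider deterministic algorithms. Define a modified run as follows. In round $j$, follow each query through the layers $r,r-1,\dots,r+1-j$, moving to the induced assignment after each layer it passes. If one of these layers stops the query, return the true answer. By Claim 3, this answer depends only on these layers. If some query passes all of them, abort.

The queries of round $j$, and the assignments they induce at layer $r+1-j$, depend only on layers with larger indices. By Claim 4, each query causes an abort with conditional probability at most $\varepsilon$. Until an abort, the modified run agrees with the real one, so it contains at most $q$ queries. Hence it aborts with probability at most $q\varepsilon$.

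The modified run does not depend on $F_0$. For fixed layers, the two choices of $F_0$ give different targets. So the probability that the modified run ends with a correct output is at most $1/2$. ∎

It remains to choose the parameters. Layers with larger indices can afford larger guards, so they can use smaller gadgets. This is what makes the bound uniform in $r$.

**Theorem 1.** *Let $n\ge2$, $r\ge1$ and $k=n^{1/(2r)}$. Suppose that a randomized $r$-round algorithm makes at most $q$ list queries and identifies every read-once function of $n$ variables with probability at least $2/3$. Then*
$$q\ge n^{k/2025}.$$
*If $k\ge2025$, this holds even when the target is known to be monotone. For $r=1$ and general read-once targets, $q\ge n^{(1/2-o(1))\sqrt n}$.*

*Proof.* First let $k<2025$. On the $2^n$ conjunctions of $n$ literals, each query has at most two possible answers. Thus $2^q\ge\frac23\,2^n$, which gives $q\ge n\ge n^{k/2025}$.

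Now let $k\ge2025$ and put $\kappa=k/45\ge\sqrt k$. Take $m_0=2$, $F_0\in\{y_1\wedge y_2,\ y_1\vee y_2\}$, and
$$w_i=\lceil\kappa r/i\rceil,\qquad\gamma_i=16m_{i-1}w_i^2.$$
All the resulting targets are monotone. We have $m_i=33m_{i-1}w_i^2$ and $\kappa\le w_i\le2\kappa r/i$. Since $r^r/r!\le e^r$,
$$m_r\le2\cdot33^r(2\kappa)^{2r}(r^r/r!)^2\le(264e^2\kappa^2)^r\le(45\kappa)^{2r}=n.$$
Moreover, $m_{i-1}w_i\ge\kappa^i$ and $w_i-1\ge\kappa r/(2i)$. Using $\kappa^r\ge k^{r/2}=n^{1/4}$, we get
$$\varepsilon_i=m_{i-1}(m_{i-1}w_i)^{-w_i}\le(m_{i-1}w_i)^{-(w_i-1)}\le\kappa^{-\kappa r/2}\le n^{-k/360}.$$
Lemma 1 gives $q\ge n^{k/360}/6\ge n^{k/2025}$.

For $r=1$ and large $n$, take instead $m_0=1$, $F_0\in\{y,\overline y\}$, $\gamma_1=\lfloor n/\log n\rfloor$ and $w_1=\lfloor\sqrt{n-2\gamma_1}\rfloor$. Lemma 1 gives
$$q\ge\frac16\Bigl(\frac{\gamma_1}{16w_1}\Bigr)^{w_1}=n^{(1/2-o(1))\sqrt n}.\qquad∎$$

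**Corollary 1.** *For $d\ge1$, identifying monotone read-once functions with $n^d$ list queries and success probability at least $2/3$ requires at least $\log n/(2\log(2025d))$ rounds.*

*Proof.* Either $k<2025$, or Theorem 1 gives $k\le2025d$. In both cases $n^{1/(2r)}\le2025d$. ∎

*Remark.* Lemma 1 with all $\gamma_i\ge2$, and hence Corollary 1, remains true if equivalence queries with arbitrary hypotheses are also allowed. Let the oracle prefer counterexamples stopped by a layer of the largest possible index, breaking ties lexicographically. In round $r+1-i$, the answer depends only on layers $r,\dots,i$, unless the hypothesis agrees with $f$ on all inputs that these layers stop.

For each input $y$ of layer $i$, one such input passes the outer layers and induces 0 on $y$ and 1 elsewhere. The value of $f$ on it is 0 iff $y$ belongs to the guard $A$ of layer $i$. The hypothesis would therefore have to guess this guard, which has probability at most $\binom{m_i}{\gamma_i}^{-1}\le\varepsilon_i$.

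## 4 Relevance queries: algorithm overview

To match Theorem 1, a round of $n^{O(k)}$ queries must multiply the stage by $k^2$. The basic tool finds all nodes that a short assignment can make constant.

**Lemma 2.** *Let $g$ be a nonconstant read-once function and let $t\ge1$. From the sets $R(g_p)$ with $|p|\le t$, one can compute a family of node sets of $g$ that contains $L(v)$ whenever $v$ can be made constant by assigning at most $t$ variables.*

Give each leaf a positive cost $a$ for being made strong and a positive cost $b$ for being made weak. By Claim 1(a), the least costs at an internal node satisfy $a(v)=\sum_c b(c)$ and $b(v)=\min_c a(c)$, where $c$ ranges over its children. Consequently,
$$a(v)b(v)\le\sum_c a(c)b(c).\tag{1}$$
With unit costs this gives $a(v)b(v)\le l(v)$, a case of the length–width inequality of Moore and Shannon [15]. So every node of size at most $k^2$ can be made constant with $k$ variables, and Lemma 2 handles the first round.

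The same argument does not handle later rounds, because at stage $s$ a node of size $k^2s$ may contain far more than $k^2$ blocks. The next lemma overcomes this by using long assignments.

**Lemma 3.** *For integers $k\ge2$ and $s\ge1$, one deterministic round of $n^{O(k)}$ relevance queries leads from stage $s$ to stage $k^2s$.*

The two lemmas are proved in Sections 5 and 6. The algorithm is shown in Fig. 1.

**Fig. 1.** Algorithm $\mathcal B$: identification in $r$ rounds

1. Put $k=\lceil n^{1/(2r)}\rceil$.
2. In one round, make one MQ and find $R(f_p)$ for all $p$ with $|p|\le k$. Apply Lemma 2 and put $s=k^2$.
3. While $s<|R(f)|$, perform the round of Lemma 3 and multiply $s$ by $k^2$.
4. Output the function determined by the node sets, the strong values and the MQ.

**Theorem 2.** *For all $n\ge2$ and $r\ge1$, the deterministic algorithm $\mathcal B$ identifies every read-once function of $n$ variables in at most $r$ rounds. It uses one MQ and $n^{O(n^{1/(2r)})}$ RQs, with an absolute implied constant. For $r=1$ it uses at most $n^{(1/2+o(1))\sqrt n}$ queries. The same bounds hold with CRQs in place of RQs.*

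*Proof.* Step 2 finds $R(f)$ and the strong values, and it reaches stage $k^2$ by (1) and Lemma 2. The number of RQs in this step is at most
$$n\sum_{i\le k}\binom ni2^i\le n(2en/k)^k.$$
For $r=1$, this is $n^{(1/2+o(1))\sqrt n}$ and no other round is needed.

In general, $k^{2r}\ge n$ and $k\ge2$, so there are at most $\min\{r,\lceil\log n\rceil\}$ rounds. Each has $n^{O(k)}$ queries, and $k\le2n^{1/(2r)}$.

Finally, an unassigned variable $x$ is relevant to $f_p$ iff adding $x\leftarrow0$ to $p$ changes the number of relevant variables. So two simultaneous CRQs replace one RQ. ∎

## 5 Proof of Lemma 2

We may assume $|R(g)|\ge2$. Consider only assignments to $R(g)$, and define $D(p)$ with respect to $g$. Call $p$ *critical* if some variable not assigned by $p$ belongs to $D(p)$ but to no $D(p')$ with $p'$ a proper sub-assignment of $p$. Put
$$E(p)=\{x: p\text{ assigns }x\}\ \cup\bigcup_{p'\subsetneq p}D(p').$$

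**Claim 5.** *An assignment $p$ is critical iff, for some non-root node $v$, it is an inclusion-minimal assignment making $v$ strong. In that case $D(p)=L(\mathrm{anc}(v))$ and $E(p)=L(v)$.*

*Proof.* Let $p$ be a minimal assignment making $v$ strong. It assigns only variables of $L(v)$. By Claim 1(d), $D(p)=L(\mathrm{anc}(v))$, whereas $D(p')\subseteq L(v)$ for all $p'\subsetneq p$. Thus $p$ is critical and $E(p)\subseteq L(v)$.

If $v$ is a leaf, clearly $E(p)=L(v)$. Otherwise each child $c$ of $v$ is made weak by the restriction of $p$ to $L(c)$. This restriction is proper, since $v$ has another weak child. Hence $L(c)\subseteq E(p)$, and again $E(p)=L(v)$.

Conversely, let $y$ witness that $p$ is critical. The lowest constant ancestor of $y$ has a nonconstant child, so by Claim 1(a) it also has a strong child $v$. Any sub-assignment that makes $v$ strong makes $y$ irrelevant. Hence $p$ is minimal among such assignments. ∎

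Output $R(g)$, its singletons, and the sets $D(p)$ and $E(p)$ for all critical $p$ with $|p|\le t$. All of these are node sets.

Let $v$ be an internal non-root node. If $t$ variables can make it strong, then $L(v)$ appears as some $E(p)$. If they can make it weak, they can make one of its children strong, and $L(v)$ appears as some $D(p)$. This proves Lemma 2.

## 6 Proof of Lemma 3

Suppose the algorithm is at stage $s<|R(f)|$, and let $g$ be the function of the blocks. Sizes always count the original variables. We shall make most blocks weak, chosen so that no heavy node becomes constant but a desired node can be made constant by assigning $O(k)$ more blocks.

The *group* $\Gamma_u$ of a heavy node $u$ is the set of variables in the blocks that are children of $u$. Groups are pairwise disjoint and may be empty. A heavy node is *minimal* if it has no heavy child, in which case its group has more than $s$ variables.

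We allow at most one of the following operations on each nonempty group $\Gamma$:

- make one of its blocks strong, at cost $1$;
- make all its blocks weak, at cost $1+|\Gamma|/s$.

**Claim 6.** *Every heavy node $v$ with $l(v)\le k^2s$ can be made constant at total cost at most $2k$.*

*Proof.* Regard each nonempty group $\Gamma_u$ as a single leaf child of $u$, with $a=1$ and $b=1+|\Gamma_u|/s$. Inequality (1) still applies. Let $\nu(v)$ be the number of minimal heavy nodes in the subtree of $v$. We prove by induction that every heavy node satisfies
$$a(v)b(v)\le l(v)/s+3\nu(v)-1.\tag{2}$$

If $v$ has no heavy child, then $a(v)b(v)=1+l(v)/s$ and $\nu(v)=1$, so (2) holds.

If $v$ has at least two heavy children $c$, then (1) gives
$$a(v)b(v)\le1+|\Gamma_v|/s+\sum_c\bigl(l(c)/s+3\nu(c)-1\bigr),$$
which implies (2). If moreover $\Gamma_v$ is empty, the first term is absent, and (2) holds with $-2$ in place of $-1$.

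Finally, let $v$ have exactly one heavy child $c$. Then $\Gamma_v$ is nonempty, so $b(v)\le1$. If $\Gamma_c$ is nonempty too, then $b(c)\le1$ and $a(v)\le2+|\Gamma_v|/s$, which gives (2). If $\Gamma_c$ is empty, then $c$ has at least two heavy children. Applying (1) with the stronger bound for $c$ gives
$$a(v)b(v)\le1+|\Gamma_v|/s+l(c)/s+3\nu(c)-2,$$
which is (2).

Minimal heavy nodes have disjoint sets, so $\nu(v)\le l(v)/s$. For $l(v)\le k^2s$ we obtain $a(v)b(v)\le4k^2$, and the claim follows. ∎

**Claim 7.** *There is a family $\mathcal S$ of $n^{O(k)}$ subsets of $X$, depending only on $n$, $k$ and $s$, with the following property. If $U,W_1,\dots,W_j\subseteq X$ are pairwise disjoint, $|U|\le2ks$, and all $|W_i|>s$, then some member of $\mathcal S$ misses $U$ and meets every $W_i$.*

*Proof.* Form a random set by leaving out each variable independently with probability $(2n)^{-1/s}$. It misses $U$ with probability at least $(2n)^{-2k}$. Independently of this, it meets every $W_i$ with probability at least $1-j/(2n)\ge1/2$.

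There are at most $(n+2)^n$ systems $U,W_1,\dots,W_j$. By the union bound, a family of $\lfloor2(2n)^{2k}n\ln(n+2)\rfloor+1$ independent random sets has the required property with positive probability. ∎

We now describe the round. Put $t=2k+6$. For $S\in\mathcal S$ and a set $J$ of at most $t$ blocks, let $\theta=\theta(S,J)$ be the assignment that makes weak every block that misses $S$ and is not in $J$. For each such $\theta$, make the queries needed to apply Lemma 2 to $g_\theta$ with parameter $t$. These queries can all be chosen in advance, and their number is at most
$$|\mathcal S|\,(n+1)^t\,(2n+1)^t\,n=n^{O(k)}.$$

For distinct blocks $x,y,z$, *record* the triple $(x,y;z)$ if, for some $\theta$, the block $z$ is relevant to $g_\theta$ and Lemma 2 outputs a set containing $x$ and $y$ but not $z$. *Accept* a set $C$ of at least two blocks if $(x,y;z)$ is recorded for all distinct $x,y\in C$ and all $z\notin C$. Recovering a tree from such triples is a standard device [1].

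**Claim 8.** *Every accepted set is a node set of $g$. The set of blocks of every heavy node of size at most $k^2s$ is accepted.*

*Proof.* By Claim 1(c), for each recorded triple $(x,y;z)$ some node set of $g$ contains $x,y$ but not $z$. Let $C$ be accepted, let $u$ be its lowest common ancestor, and choose $x,y\in C$ in the subtrees of different children of $u$. Every node set containing $x,y$ contains all blocks of $u$. So no block of $u$ can lie outside $C$, and $C$ is a node set.

Now let $v$ be heavy with $l(v)\le k^2s$. If $v$ is the root, its set is accepted vacuously. Otherwise fix distinct blocks $x,y$ of $v$ and a block $z$ outside $v$.

Take the operations given by Claim 6, and let $U$ be the union of the groups that they make weak. There are at most $2k$ operations, and $|U|\le2ks$. By Claim 7, some $S\in\mathcal S$ misses $U$ and meets every group of a minimal heavy node that is not contained in $U$. Let $J$ consist of:

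- each block that the operations make strong, and one block from each group that they make weak;
- the blocks $x,y,z$;
- two blocks from the subtrees of different children of $v$, and one from the subtree of a sibling of $v$.

Then $|J|\le t$. Put $\theta=\theta(S,J)$.

Every minimal heavy node has a block left unassigned by $\theta$, and no block is strong. By induction from the leaves, every heavy node has a nonconstant child and no strong child, so it is nonconstant. Hence all unassigned blocks, including $x,y,z$, are relevant to $g_\theta$. By Claim 1(c) and the last item above, the unassigned blocks of $v$ form a node set of $g_\theta$.

The corresponding node becomes constant when we complete the operations of Claim 6. This requires assigning only blocks of $J$: the blocks to be made strong are in $J$, and so are all unassigned blocks in $U$, because $S$ misses $U$. Lemma 2 therefore outputs this node set, and $(x,y;z)$ is recorded. ∎

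The accepted sets of size at most $k^2s$, together with the light sets already known, give stage $k^2s$. This proves Lemma 3.

## 7 Logarithmically many rounds: two algorithms

We now attain the query bounds of [8] with a number of rounds that matches Corollary 1 up to a constant factor. Both algorithms repeatedly double the stage, in the spirit of parallel tree contraction [14]. They use the fact that a heavy node of size at most $2s$ has at most one heavy child, and therefore has a block as a child.

**Theorem 3.** *Read-once functions of $n$ variables can be identified deterministically in polynomial time and $\lceil\log n\rceil$ rounds, with one MQ and $O(n^2)$ RQs.*

*Proof.* In the first round, find $R(f)$ and all sets $R(f_{x\leftarrow\sigma})$. By Claim 1(d), this gives the strong values and the sets of the parents of all leaves. In particular, it reaches stage 2.

At stage $s$, consider separately each block that has not been processed before. Make it strong and use $n$ RQs to find the set of its parent. All these queries fit in one round, and they lead to stage $2s$. The tree has fewer than $2n$ nodes and each is processed at most once, so the total is $O(n^2)$. ∎

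With counting queries, making a block strong reveals only the size of its parent. To find out which blocks belong together, we use random tests near the birthday threshold, an idea from the learning of hidden matchings [2] and partitions [4].

**Lemma 4.** *Two randomized rounds with $O(n\log n)$ CRQs lead from stage $s$ to stage $2s$, with error probability at most $2n^{-4}$.*

*Proof.* Assume $s<|R(f)|$. For $S\subseteq R(f)$, let $\mu(S)=|D(p)|$, where $p$ makes strong all blocks that meet $S$ and leaves the others untouched. One CRQ gives $\mu(S)$. In the first round find all values $\mu(x)=\mu(\{x\})$. By Claim 1(d), $\mu(x)$ is the size of the parent of the block containing $x$. Put $V=\{x:\mu(x)\le2s\}$.

The heavy nodes of size at most $2s$ form disjoint paths. Call the node of such a path nearest the root its *head*. The sets of the heads form a partition $\mathcal P$ of $V$ into classes with sizes in $(s,2s]$. It suffices to find $\mathcal P$, because the heavy node sets within a class $C$ are exactly the sets $\{y\in C:\mu(y)\le\mu(x)\}$ for $x\in C$.

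For each node all of whose children are heads, choose two children and call their classes *partners*. Each class has at most one partner. Call a set $S\subseteq V$ *positive* if $\mu(S)<\sum_{x\in S}\mu(x)$. We need two facts.

(i) A positive set has two elements in one class of $\mathcal P$. Otherwise the parents counted in the sum have disjoint sets, all contained in $D(p)$.

(ii) If $S$ has two elements in one class and does not meet both classes of any pair of partners, then $S$ is positive.

To prove (ii), suppose some heavy node is strong under $p$, and take a lowest one, $u$. Its children are weak, and no block is weak, so they are all heavy. Each of them has a strong child, which is a block by the choice of $u$. So each child of $u$ meets $S$ and has size at most $2s$. Since $l(u)>2s$, these children are all heads, and $S$ meets a pair of partners, a contradiction. Thus no heavy node is strong, and $D(p)$ is the union of the sets of the parents counted in the sum. Two of these sets overlap, which proves (ii).

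In the second round, test $\lceil25200\,n\ln n\rceil$ independent random sets. Each contains every element of $V$ independently with probability $\rho=1/(30\sqrt{ns})$. Output any partition of $V$ with class sizes in $(s,2s]$ such that every positive tested set has two elements in one class. By (i), $\mathcal P$ qualifies.

Fix another partition $\mathcal P'$ with class sizes in $(s,2s]$. In each class of $\mathcal P$, choose a largest intersection with a class of $\mathcal P'$ and call it the *core*. Let $\delta$ be the number of elements of $V$ outside the cores. Two whole classes of $\mathcal P$ cannot fit in one class of $\mathcal P'$, so $\delta\ge1$.

At most $n^{3\delta}$ partitions $\mathcal P'$ have a given value of $\delta$. Indeed, there are at most $n^\delta$ choices for the elements outside the cores. This choice divides $V$ into pieces: intact classes, at most $\delta$ other cores, and $\delta$ singletons. Each class of $\mathcal P'$ is a union of pieces, at most one of which is intact. So $\mathcal P'$ is determined by naming, for each of the at most $2\delta$ other pieces, a representative piece of its class, taken to be the intact one if it exists.

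Call a pair *split* if it lies in one class of $\mathcal P$ but not in one class of $\mathcal P'$. In a class with $\delta_C$ elements outside its core, every element belongs to at least $\delta_C$ split pairs. Hence there are at least $\delta s/2$ split pairs.

Call a pair *close* if it lies in one class of $\mathcal P$, in two partner classes, or in one class of $\mathcal P'$. Each element belongs to at most $6s$ close pairs. A given split pair is the only close pair in a random test set with probability at least
$$\rho^2(1-12s\rho-3ns\rho^2)\ge\rho^2/2,$$
where we used $s\le n$. In this event the set is positive by (ii), and it rules out $\mathcal P'$.

These events are disjoint for different split pairs. So one test rules out $\mathcal P'$ with probability at least $\delta s\rho^2/4=\delta/(3600n)$, and $\mathcal P'$ survives all tests with probability at most $n^{-7\delta}$. The error probability is at most $\sum_{\delta\ge1}n^{-4\delta}\le2n^{-4}$. ∎

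**Theorem 4.** *A randomized algorithm with unrestricted computation identifies every read-once function of $n$ variables with probability at least $1-n^{-2}$, using $2\lceil\log n\rceil+1$ rounds, one MQ and $O(n\log^2n)$ CRQs.*

*Proof.* In the first round, ask for $|R(f)|$ and all values $|R(f_{x\leftarrow\sigma})|$. These determine $R(f)$ and the strong values, which is stage 1. Then apply Lemma 4 at most $\lceil\log n\rceil$ times. The total error probability is at most $2\lceil\log n\rceil n^{-4}\le n^{-2}$. ∎

## 8 Conclusions

With relevance, counting or list queries, identification of read-once functions in $r$ rounds takes $n^{\Theta(n^{1/(2r)})}$ queries. Both query bounds of [8] can be attained in $O(\log n)$ rounds, the second with randomization. No algorithm with polynomially many queries can use $o(\log n)$ rounds.

Counting queries are interpreted in [8] as revealing the largest power of two that divides the number of ones of a projection. Theorem 1 separates this information sharply from the number of ones itself, for which one round of $O(n^2)$ queries suffices. This follows from an easy argument in the spirit of [10]. Projections that fix one variable reveal the relevant literals. For two such literals, let $N_{ab}$ be the number of ones when they take the values $a,b$. Then $N_{11}-N_{10}-N_{01}+N_{00}$ is positive if their lowest common ancestor is labeled $\wedge$ and negative if it is labeled $\vee$, and these labels determine the tree [11,12]. With only the power of two available, one round needs $n^{(1/2-o(1))\sqrt n}$ queries.

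We have determined the leading constant in the exponent only for $r=1$. We also leave open whether the bounds of Theorem 4 can be achieved deterministically or in polynomial time.
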